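# Minimax-Optimal Multitask Spectral Learning of Weighted Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the representation shared by several weighted automata (WFAs) can be learned from sampled strings. The existing guarantee assumes small, spherically distributed noise, and its error does not vanish as tasks are added. We replace it by a bound for the actual sampling noise. The new bound does not involve the size of the Hankel matrices, allows unequal sample sizes, and tends to zero with the number of tasks even if each task supplies only two strings. It is attained by a corrected spectral algorithm, and the correction is necessary. A matching lower bound shows that the rate is minimax optimal and that string length enters only through a logarithmic threshold. To cover tasks that share a representation only approximately, we also determine the exact worst-case error of approximation by vector-valued WFAs in terms of Hankel singular values.

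## 1 Introduction

A learner facing many related tasks may hope to identify their common structure even when no single task provides enough data to reveal it. A theory of multitask learning should say when this is possible and how much each task contributes. We address both questions for probability distributions over strings.

*Weighted finite automata* are a standard model for such distributions, and spectral methods learn them from the singular vectors of a Hankel matrix. Rabusseau, Balle and Pineau [1] extended these methods to $m$ tasks. They showed that the size of a smallest shared representation is the rank $R$ of the concatenated Hankel matrices [1, Thm. 3]. Their algorithm estimates the projection $\Pi$ onto the column space by SVD. Its analysis [1, Thm. 5] concerns a $d_1\times d_2$ matrix with smallest nonzero singular value $\alpha$, perturbed by noise $E$ of uniformly random direction. If $\varepsilon=\|E\|_F/\alpha\le 1/2$, then with probability at least $1-\delta$,

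$$\|\Pi-\hat\Pi\|_F\le 4\left(\varepsilon\sqrt{\frac{(d_1-R)R+2\log(1/\delta)}{d_1d_2}}+\varepsilon^2\right).\tag{1}$$

This bound has three limitations. The error of an empirical Hankel matrix is never spherical. For tasks of comparable quality, the condition on $\varepsilon$ requires each task to be well estimated on its own. Finally, the term $\varepsilon^2$ does not decrease as tasks are added.

Our main result removes all three. Suppose that task $i$ supplies $N_i\ge2$ strings of mean length at most $L-1$, and that its Hankel matrix has $R$th singular value at least $\alpha_i$. We give a polynomial-time estimator satisfying

$$\|\Pi-\hat\Pi\|_F^2\le C\left(\frac{R\log(1/\delta)}{K}+Le^{-cK}\right),\qquad K=\sum_{i=1}^m\min\{N_i\alpha_i^2,\;N_i^2\alpha_i^4\},\tag{2}$$

where $c,C$ are absolute constants (Theorem 3). For $L\ge R$, no estimator improves on (2) except in these constants, whenever the bound is nontrivial (Theorem 4). The estimator weights the tasks, which handles the unequal sample sizes left for future work in [1]. We also give the optimal quantitative form of the rank theorem of [1] (Theorem 1), and derive guarantees for the learned automata (Corollary 5).

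**Related work.** For i.i.d. noise entries, Cai and Zhang [2] obtained the minimax rate of singular subspace estimation. Recent work treats common subspaces under Wigner noise [3] and in multitask prediction [4]. The two regimes in the definition of $K$ have analogues in [2, 4], but the rates there grow with the ambient dimension, which is infinite here. Correcting the diagonal of a Gram matrix is a known device [5]. The closest estimator to ours is that of Duchi, Feldman, Hu and Talwar [6], who use weighted products of distinct samples from each user to recover the span of mean vectors. We apply their idea to Hankel matrices.

Denis, Gybels and Habrard [7] proved a dimension-free bound of order $\sqrt{L/N}$ on the spectral-norm error of one empirical Hankel matrix. For $m$ comparable tasks, combining it with Wedin's theorem gives a squared subspace error of order $RL/(N\alpha_1^2)$, with no gain from $m$.

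On the approximation side, Balle, Panangaden and Precup [8] bound the squared $\ell^2$ error of truncating a WFA by the sum of all discarded squared singular values; see also [9]. Over one letter, Adamyan–Arov–Krein theory reduces this sum to its first term [10]. A multi-letter framework is developed in [11]. The fixed-point condition behind our Theorem 1 is a multi-letter analogue of stationarity in the Steiglitz–McBride method, for which Regalia and Mboup [12] proved a Hankel singular value bound.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. We work in $\ell^2=\ell^2(\Sigma^*)$, with basis $(e_u)$ and shifts $T_ve_u=e_{uv}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\Pi^\perp=I-\Pi$. We write $s_j(B)$ for the $j$th singular value of $B$. If $B$ has infinitely many columns, this means the supremum over finite sets of columns. The letters $c,C$ denote positive absolute constants that may change from line to line.

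**Vector-valued WFA.** A *vv-WFA* with $n$ states [1] is a tuple $A=(\boldsymbol\alpha,\{A^\sigma\}_{\sigma\in\Sigma},\Omega)$ with $\boldsymbol\alpha\in\mathbb R^n$, $A^\sigma\in\mathbb R^{n\times n}$ and $\Omega\in\mathbb R^{n\times m}$. It computes $\vec f_A(x)=\boldsymbol\alpha^\top A^x\Omega$, where $A^x=A^{x_1}\cdots A^{x_{|x|}}$. Its *feature matrix* $\Phi$ has rows $\boldsymbol\alpha^\top A^x$ for $x\in\Sigma^*$. Every function $\Phi\omega$ with $\omega\in\mathbb R^n$ is computed by a WFA with these features.

**Hankel matrix.** The Hankel matrix of $g:\Sigma^*\to\mathbb R$ is $(H_g)_{u,v}=g(uv)$. Its column $v$ is $g_v=T_v^\top g$. For $\vec f=[f_1,\dots,f_m]$ we put $H_i=H_{f_i}$ and $H=[H_1,\dots,H_m]$, and we write $\|\vec f\|^2=\sum_i\|f_i\|^2$.

**Sampling.** In the learning problem, each $f_i$ is a distribution with $\sum_x(|x|+1)f_i(x)\le L$. We observe independent strings $x_{ij}\sim f_i$ for $j\le N_i$, where $N_i\ge2$. Let $(Z_{ij})_{u,v}=\mathbf 1\{uv=x_{ij}\}$, so that the empirical Hankel matrix is $\hat H_i=N_i^{-1}\sum_jZ_{ij}$. Put $Y_{ij}=Z_{ij}-H_i$. The matrix $Z_{ij}$ has at most $|x_{ij}|+1$ ones, with at most one in each row and each column. Hence, for any fixed matrix $X$,

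$$\|Z_{ij}\|,\|H_i\|\le1,\qquad\|Y_{ij}\|\le2,\qquad \|H_i\|_F^2+\mathbb E\|Y_{ij}\|_F^2\le L,\qquad\mathbb E\|Y_{ij}X\|_F^2\le\|X\|_F^2.\tag{3}$$

## 3 Vector-Valued WFAs from Estimated Subspaces

We first explain how a subspace is turned into an automaton, and then present the algorithm. All proofs are in the supplementary material.

**Approximate relatedness.** The rank of $H$ characterizes exact sharing of a representation. The next theorem gives the cost of sharing a representation of any prescribed size.

**Theorem 1** (Quantitative vector-valued Fliess theorem). *Let $\|\vec f\|<\infty$ and $n\ge1$. Some vv-WFA $A$ with $n$ states satisfies*

$$\|\vec f-\vec f_A\|^2\le\sum_{j=n+1}^{|\Sigma|n+1}s_j(H)^2.\tag{4}$$

*Conversely, fix any $\Sigma$, $n$ and finitely supported sequence $t_1\ge t_2\ge\dots\ge0$. There is a vector-valued $\vec f$ with $s_{n+j}(H)^2=t_j$ for all $j\ge1$ whose best $n$-state approximation attains equality in (4).*

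Thus exactly $(|\Sigma|-1)n+1$ terms of the tail used in [8] are needed, whatever the number of tasks. If $H$ has rank $n$, the right side vanishes and we recover the nontrivial direction of [1, Thm. 3]. Square summability is no restriction in that case: finite rank forces at most exponential growth, and multiplying $\vec f(x)$ by $\rho^{|x|}$ with $\rho>0$ preserves both ranks.

**From a subspace to a feature map.** The columns of an estimated singular basis are usually not the features of an automaton. The following proposition gives two ways to repair this. The weights in (i) are those of [13].

**Proposition 2.** *Let $U$ have $n$ orthonormal columns in $\ell^2$, and let $\Pi=UU^\top$.*

*(i) The feature matrix $\Phi$ of $\boldsymbol\alpha=U^\top e_\lambda$, $A^\sigma=U^\top T_\sigma^\top U$ satisfies $\|\Phi\|\le1$ and*
$$\|g-\Phi U^\top g\|\le\|\Pi^\perp H_g\|_F\quad\text{for all }g\in\ell^2.$$

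*(ii) There are an $n$-state feature matrix with $\|\Phi\|\le1$, and an operator $0\preceq M\preceq I$ with $MU=0$ and $\operatorname{tr}M\le(|\Sigma|-1)n+1$, such that*
$$\|g-\Phi\Phi^\top g\|^2\le\operatorname{tr}(H_g^\top MH_g)\quad\text{for all }g\in\ell^2.$$

**Multitask learning.** The SVD used in [1] diagonalizes $\sum_i\hat H_i\hat H_i^\top$. This matrix is biased because it pairs each string with itself. Removing those pairs changes only the diagonal. After rescaling, it gives

$$G_i=\frac1{N_i-1}\sum_{j\ne l}Z_{ij}Z_{il}^\top=\frac{N_i}{N_i-1}\Big(N_i\hat H_i\hat H_i^\top-\operatorname{diag}(\hat H_i\mathbf 1)\Big),\qquad\mathbb EG_i=N_iH_iH_i^\top.$$

---

**Algorithm 1** Corrected multitask spectral learning

**Input:** the samples, a rank $R$, and weights $\gamma_1,\dots,\gamma_m\in[0,1]$.

1. Form $G=\sum_i\gamma_iG_i$.
2. Let $\hat U$ hold orthonormal eigenvectors for the $R$ algebraically largest eigenvalues of $G$, and put $\hat\Pi=\hat U\hat U^\top$.
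3. Set $\boldsymbol\alpha=\hat U^\top e_\lambda$ and $A^\sigma=\hat U^\top T_\sigma^\top\hat U$.
4. For a target task with empirical distribution $\tilde f$, return the WFA $(\boldsymbol\alpha,\{A^\sigma\},\hat U^\top\tilde f)$.

---

## 4 Theoretical Analysis

**Computational complexity.** The matrix $G$ vanishes outside the rows and columns indexed by observed prefixes. There are at most $p=\sum_{i,j}(|x_{ij}|+1)$ of these. The main cost is therefore one symmetric eigendecomposition of size at most $p+R$, and no basis of prefixes and suffixes needs to be chosen.

**Robustness in subspace estimation.** Our main theorem constrains only the joint rank, so individual tasks may have smaller ranks. It also holds, with the same proof, if all Hankel matrices are restricted to a fixed block $\mathcal P\times\mathcal S$.

**Theorem 3.** *Suppose that $H$ has rank $R$, and let $\Pi$ project onto its column space. Put*

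$$\Lambda=s_R\Big(\sum_i\gamma_iN_iH_iH_i^\top\Big),\qquad\nu=\sum_i\gamma_i^2,\qquad\kappa=\min\{\Lambda,\Lambda^2/\nu\},$$

*and assume $\Lambda>0$. For every $\delta\in(0,1/2]$, with probability at least $1-\delta$,*

$$\|\Pi-\hat\Pi\|_F^2\le C\left(\frac{R\log(1/\delta)}{\kappa}+Le^{-c\kappa}\right).$$

Two choices of weights are useful. First, if all $N_i=N$, take $\gamma_i=1$, which needs no tuning. With $\alpha=s_R(H)$ as in (1), the bound becomes

$$\|\Pi-\hat\Pi\|_F^2\le CR\log(1/\delta)\left(\frac1{N\alpha^2}+\frac m{N^2\alpha^4}\right)\qquad\text{once }\kappa\ge C\log(e+L/R).$$

In the regime considered in [1], $\alpha^2$ grows linearly in $m$. Both terms are then $O(1/m)$ for every fixed $N\ge2$.

Second, suppose that $s_R(H_i)\ge\alpha_i>0$ for all $i$, so that the tasks are maximally related in the sense of [1]. Take $\gamma_i=\min\{1,N_i\alpha_i^2\}$. Then $\Lambda\ge K\ge\nu$, hence $\kappa\ge K$, and (2) follows.

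**Optimality.** The next result shows that (2) has the right dependence on every parameter.

**Theorem 4.** *Let $R$ be a positive multiple of $3$, let $L\ge R$, and let $0<\alpha_i\le c$ for all $i$. Fix any alphabet, any sample sizes $N_i\ge2$, any $\delta\in(0,1/8]$, and any estimator $\tilde\Pi$. There are tasks obeying the length bound $L$, with $\operatorname{rank}H=R$ and $s_R(H_i)\ge\alpha_i$, for which*

$$\|\Pi-\tilde\Pi\|_F^2\ge c\min\left\{R,\;\frac{R\log(1/\delta)}{K}+Le^{-CK}\right\}$$

*with probability at least $\delta$.*

For fixed $\delta$, the minimax squared error is thus of the trivial order $R$ when $K\le c\log(L/R)$, and of order $R/K$ when $K\ge C\log(eL/R)$. String length determines when learning becomes possible and does not affect the rate afterwards. The proof also shows that one string per task may carry no information about $\Pi$, so two is the least possible number.

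The diagonal correction cannot be omitted, as the following example shows.

**Example 1.** Fix $N_i=N\ge2$, let $m$ be even, and let $\Sigma=\{a,b,c\}$. Consider the distributions $f_i=p+(-1)^i\epsilon h$ on strings of length one, where

$$p=\tfrac15(1,2,2),\qquad h=(2,-1,-1),\qquad\epsilon=\tfrac1{8\sqrt N}.$$

The column space of $H$ is spanned by $e_\lambda,p,h$, so $R=3$. With unit weights $\kappa\ge cm$, and Algorithm 1 has expected squared error $O(1/m)$.

On its four nonzero coordinates, the uncorrected matrix $m^{-1}\sum_i\hat H_i\hat H_i^\top$ converges almost surely as $m\to\infty$. The limit is the direct sum of a scalar at $\lambda$ and

$$X=(1-1/N)(pp^\top+\epsilon^2hh^\top)+\operatorname{diag}(p)/N.$$

The vector $z=(0,1,-1)/\sqrt2$ satisfies $\Pi z=0$ and $Xz=\frac2{5N}z$. The unit vector $y=(4,-1,-1)/\sqrt{18}$ satisfies $y^\top Xy\le\frac3{32N}+\frac2{9N}<\frac2{5N}$. So $z$ is orthogonal to the lowest eigenspace of the limit, and the rank-three SVD asymptotically retains it. The subspace estimator of [1] therefore has error at least $1-o(1)$.

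**Guarantees for the learned automata.** Combining Sections 3 and 4 gives bounds that sum the error over strings of all lengths.

**Corollary 5.** *(i) In the setting of Theorem 3, let $f$ be any distribution with $\Pi H_f=H_f$, such as one of the $f_i$. If step 4 uses $N_0$ fresh strings from $f$, the output $\hat f$ satisfies*

$$\mathbb E\|f-\hat f\|^2\le\frac{2R\max_xf(x)}{N_0}+C\left(\frac R\kappa+Le^{-c\kappa}\right).$$

*(ii) Make no assumption on the rank of $H$, and let all $N_i=N$. Run steps 1–2 with rank $n$ and unit weights, and obtain $\Phi$ from $\hat U$ by Proposition 2(ii). Then*

$$\mathbb E\,\frac1m\sum_{i=1}^m\min_\omega\|f_i-\Phi\omega\|^2\le\frac1m\sum_{j=n+1}^{|\Sigma|n+1}s_j(H)^2+C\sqrt{\frac{|\Sigma|nL}{mN}}.$$

In (i), the first term is the cost of fitting the final weights, and the second vanishes as informative tasks are added. In (ii), two strings per task suffice to learn features that asymptotically meet the bound of Theorem 1.

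## 5 Conclusion

We determined the minimax rate for learning the subspace shared by stochastic WFAs, and showed that a weighted, diagonally corrected spectral method attains it. Some questions remain. The lower bound concerns full Hankel matrices with $L\ge R$. The optimal weights for heterogeneous tasks use the bounds $\alpha_i$. The features in Proposition 2(ii) come from a fixed-point theorem, and we give no efficient method for finding them. Finally, Corollary 5 controls the $\ell^2$ error, and a counterpart in total variation would be of interest.

# Supplementary Material

## A Proofs

### A.1 Proof of Proposition 2

Stack $\boldsymbol\alpha^\top$ and the matrices $A^\sigma$ into a matrix $Q$ of size $(|\Sigma|n+1)\times n$. Let $\mathcal B=\{Q:\|Q\|\le1\}$. For $Q\in\mathcal B$, the matrices $\Gamma_t=\sum_{|x|<t}\Phi_{x,:}^\top\Phi_{x,:}$ satisfy $\Gamma_0=0$ and

$$\Gamma_{t+1}=\boldsymbol\alpha\boldsymbol\alpha^\top+\sum_\sigma(A^\sigma)^\top\Gamma_tA^\sigma.$$

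By induction $\Gamma_t\preceq I$ for all $t$, so $\|\Phi\|\le1$.

*Part (i).* Here $Q=[e_\lambda,(T_\sigma U)_\sigma]^\top U$. The bracketed matrix has orthonormal columns, so $Q\in\mathcal B$. We use successive projections, as in the analysis of tensor trains [14]. Define the orthogonal projections

$$P_t=\sum_{|x|<t}e_xe_x^\top+\sum_{|v|=t}T_v\Pi T_v^\top,$$

and let $g^{(-1)}=g$ and $g^{(t)}=P_tg^{(t-1)}$. The decomposition $g-g^{(t)}=P_t^\perp g+P_t(g-g^{(t-1)})$ is orthogonal. Therefore

$$\|g-g^{(t)}\|^2\le\sum_{j=0}^t\|P_j^\perp g\|^2=\sum_{|v|\le t}\|\Pi^\perp g_v\|^2\le\|\Pi^\perp H_g\|_F^2.$$

For $|v|=t$ we have $(g^{(t+1)})_{\sigma v}=\Pi T_\sigma^\top(g^{(t)})_v$. Induction gives $(g^{(t)})_v=UA^vU^\top g$, and so $g^{(t)}(v)=(\Phi U^\top g)(v)$. Later projections leave this coordinate unchanged. Thus $g^{(t)}\to\Phi U^\top g$ pointwise, and Fatou's lemma proves (i).

*Part (ii).* For $Q\in\mathcal B$, let $J=[e_\lambda,(T_\sigma\Phi)_\sigma]$. The blocks have orthogonal ranges, so $\|J\|\le1$. The definition of $\Phi$ gives $\Phi=JQ$. Put

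$$M=J(I-QQ^\top)J^\top=JJ^\top-\Phi\Phi^\top.$$

Then $0\preceq M\preceq I$ and $\operatorname{tr}M=1+(|\Sigma|-1)\|\Phi\|_F^2\le(|\Sigma|-1)n+1$. Moreover,

$$g_v^\top Mg_v=g(v)^2+\sum_\sigma\|\Phi^\top g_{\sigma v}\|^2-\|\Phi^\top g_v\|^2.$$

The sum over $|v|<t$ telescopes. Its boundary term $\sum_{|v|=t}\|\Phi^\top g_v\|^2$ is at most $\sum_{|x|\ge t}g(x)^2$, which tends to zero. Hence every $Q\in\mathcal B$ satisfies

$$\operatorname{tr}(H_g^\top MH_g)=\|g\|^2-\|\Phi^\top g\|^2\ge\|g-\Phi\Phi^\top g\|^2.\tag{5}$$

It remains to arrange that $MU=0$. For finitely supported $g$, the maps $Q\mapsto J^\top g$ and $Q\mapsto\Phi^\top g$ are polynomial. Since $\|J\|,\|\Phi\|\le1$, uniform approximation shows that they are continuous on $\mathcal B$ for every $g\in\ell^2$.

Map $Q$ to the point of $\mathcal B$ nearest to $Q+J^\top U$ in Frobenius norm. This is a continuous self-map of a compact convex set, so Brouwer's theorem gives a fixed point $Q$. Let $X=J^\top U$ at this point. The nearest-point condition says that $\langle X,Q'\rangle\le\langle X,Q\rangle$ for all $Q'\in\mathcal B$.

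Write the SVD $X=\sum_j\xi_jp_jq_j^\top$ with all $\xi_j>0$. Taking $Q'=\sum_jp_jq_j^\top$ forces $p_j^\top Qq_j=1$ for every $j$. As $\|Q\|\le1$, this implies $Qq_j=p_j$ and $Q^\top p_j=q_j$. Hence $QQ^\top X=X$, and $MU=J(I-QQ^\top)X=0$. ∎

### A.2 Proof of Theorem 1

Put $k=(|\Sigma|-1)n+1$, and let $B_t$ consist of the columns of $H$ whose suffix has length at most $t$. Apply Proposition 2(ii) to $n$ leading left singular vectors of $B_t$, completed arbitrarily if its rank is below $n$. This gives $Q_t\in\mathcal B$ and $M_t$. The operator $M_t$ annihilates those vectors, lies between $0$ and $I$, and has trace at most $k$. Thus, for $t'\le t$,

$$\operatorname{tr}(B_{t'}^\top M_tB_{t'})\le\operatorname{tr}(B_t^\top M_tB_t)\le\sum_{j=n+1}^{n+k}s_j(B_t)^2\le\sum_{j=n+1}^{n+k}s_j(H)^2.$$

Let $Q$ be a limit point of $(Q_t)$. By the continuity shown in A.1, its operator $M$ obeys the same bound for every $t'$. Let $t'\to\infty$ and sum (5) over the tasks. This proves (4), with $\Omega=\Phi^\top[f_1,\dots,f_m]$.

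For the converse, fix $a\in\Sigma$ and let $\mathcal I=\{\lambda,a,\dots,a^{n-1}\}$. The set $\mathcal I\Sigma\setminus\mathcal I$ has $k$ elements $w_1,\dots,w_k$, none a prefix of another. Put $w_{k+j}=w_ka^j$ for $j\ge1$. Define

$$\mu(u)=t_1\ \ (u\in\mathcal I),\qquad\mu(w_j)=t_j\ \ (j<k),\qquad\mu(w_j)=t_j-t_{j+1}\ \ (j\ge k),$$

and $\mu=0$ elsewhere. Choose pairwise orthogonal vectors $\vec f(x)$ with $\|\vec f(x)\|^2=\mu(x)$.

The rows of $H$ are then orthogonal, and row $u$ has squared norm $\sum_v\mu(uv)$. This is at least $t_1$ on $\mathcal I$, equals $t_j$ at $w_j$, and vanishes elsewhere. So $s_{n+j}(H)^2=t_j$.

The matrix with rows $\vec f(x)$ has squared singular values $\mu(x)$, and the $n$ largest are those on $\mathcal I$. For an $n$-state vv-WFA, the corresponding matrix has rank at most $n$. By the Eckart–Young theorem, its squared error is at least $\sum_j\mu(w_j)=t_1+\dots+t_k$. ∎

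### A.3 Proof of Theorem 3

Define the block rows $B=[\sqrt{\gamma_iN_i}\,H_i]_i$ and $E=[\sqrt{\gamma_i/N_i}\sum_jY_{ij}]_i$. Substituting $Z_{ij}=H_i+Y_{ij}$ gives

$$G=BB^\top+EB^\top+BE^\top+W,\qquad W=\sum_i\frac{\gamma_i}{N_i-1}\sum_{j\ne l}Y_{ij}Y_{il}^\top.\tag{6}$$

All terms are trace class. Let $U,V$ hold the $R$ left and right singular vectors of $B$. Since $\Lambda>0$, we have $\Pi=UU^\top$. For $y>0$, write $\operatorname{tr}(W-y)_+$ for the sum of $(z-y)_+$ over the eigenvalues $z$ of $W$.

**Lemma 1.** *Let $b=16e$ and $\psi(y)=\min\{y^2/(8\nu b^2),\,y/(4b)\}$. For all $y>0$,*

$$\mathbb P\big(\|WU\|_F>y\sqrt R\big)\le2e^{-\psi(y)}.$$

*If $\psi(y)\ge1/2$, then also $\mathbb E\operatorname{tr}(W-y)_+\le3yLe^{-\psi(y)}$.*

*Proof.* Expand $W^p$ as a sum over sequences of $p$ triples $(i,j,l)$ with $j\ne l$. A term has mean zero if some sample occurs in it exactly once. Call the other sequences *admissible*. Let $\tau_p$ be the sum, over admissible sequences, of the product of their $p$ factors $8\gamma_i/N_i$, with $\tau_0=1$. By (3) and $4/(N_i-1)\le8/N_i$,

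$$\|\mathbb EW^p\|\le\tau_p,\qquad|\mathbb E\operatorname{tr}W^p|\le L\tau_p\qquad(p\ge1).\tag{7}$$

For the second inequality, bound the first two matrices of each product in Frobenius norm and the others in operator norm.

Let $c_{i,q}$ count admissible sequences of length $q$ that use only task $i$. Then $c_{i,0}=1$ and $c_{i,1}=0$. Words over $N_i$ symbols in which no symbol occurs exactly once have exponential generating function $(e^z-z)^{N_i}$, and $e^z-z\le e^{z^2}$. Evaluating at $z=\sqrt{q/N_i}$ gives

$$c_{i,q}\le(2q)!\,(eN_i/q)^q\le q!\,(2eN_i)^q.$$

An admissible sequence is an interleaving of admissible sequences for the separate tasks. So, for $0<t\le1/(2b)$,

$$\sum_p\frac{\tau_pt^p}{p!}=\prod_i\sum_q\frac{c_{i,q}}{q!}\Big(\frac{8\gamma_it}{N_i}\Big)^q\le\prod_i\Big(1+\sum_{q\ge2}(b\gamma_it)^q\Big)\le e^{2\nu b^2t^2}.\tag{8}$$

Take $t=2\psi(y)/y$. Then $t\le1/(2b)$ and $2\nu b^2t^2\le\psi(y)$. Summing (7) over even $p$ gives

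$$\|\mathbb E\cosh(tW)\|\le e^{\psi(y)},\qquad\mathbb E\operatorname{tr}(\cosh(tW)-I)\le Le^{\psi(y)}.$$

The function $z\mapsto\cosh(t\sqrt z)$ is convex. Jensen's inequality therefore gives

$$\cosh\big(t\|WU\|_F/\sqrt R\big)\le\operatorname{tr}(\Pi\cosh(tW))/R.$$

The first claim follows from Markov's inequality, since $\cosh(ty)\ge e^{2\psi(y)}/2$.

If $\psi(y)\ge1/2$, then $ty\ge1$. For $z\ge y$ we have $z-y\le ye^{t(z-y)-1}$ and $e^{tz}\le6(\cosh(tz)-1)$. Hence $(z-y)_+\le3ye^{-ty}(\cosh(tz)-1)$ for all real $z$. Summing over the eigenvalues of $W$ and taking expectations proves the second claim. ∎

The next lemma is deterministic. It uses the variational argument familiar from [15], and needs no assumption that the noise is small.

**Lemma 2.** *Let $\Delta=\|\Pi-\hat\Pi\|_F$ and $a=\|EV\|_F+\|WU\|_F/\sqrt\Lambda$. Then*

$$\Lambda\Delta^2\le32a^2+8\operatorname{tr}(W-\Lambda/2)_+.$$

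*Proof.* Put $D=\|\hat\Pi^\perp B\|_F$. The two projections have equal rank, so

$$\Delta^2/2=\operatorname{tr}(\hat\Pi\Pi^\perp)=\|\hat\Pi^\perp U\|_F^2\le D^2/\Lambda.\tag{9}$$

Since $\operatorname{tr}(\hat\Pi G)\ge\operatorname{tr}(\Pi G)$, equation (6) gives

$$D^2=\operatorname{tr}((\Pi-\hat\Pi)BB^\top)\le2\operatorname{tr}((\hat\Pi-\Pi)BE^\top)+\operatorname{tr}((\hat\Pi-\Pi)W).$$

Because $(\hat\Pi-\Pi)B=-\hat\Pi^\perp BVV^\top$, the first term on the right is at most $2D\|EV\|_F$.

In the second term, split $W=W'+\Pi^\perp W\Pi^\perp$. We have $\|W'\|_F\le\sqrt2\|WU\|_F$, so by (9) the part $W'$ contributes at most $2D\|WU\|_F/\sqrt\Lambda$. Since $0\preceq\Pi^\perp\hat\Pi\Pi^\perp\preceq I$, the other part contributes

$$\operatorname{tr}(\Pi^\perp\hat\Pi\Pi^\perp W)\le\frac\Lambda2\operatorname{tr}(\hat\Pi\Pi^\perp)+\operatorname{tr}(W-\Lambda/2)_+\le\frac{D^2}2+\operatorname{tr}(W-\Lambda/2)_+.$$

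Altogether $D^2/2\le2Da+\operatorname{tr}(W-\Lambda/2)_+$. Using $2Da\le D^2/4+4a^2$ and then (9) completes the proof. ∎

We now prove the theorem. Put $\ell=\log(4/\delta)$ and $c_1=1/(8b^2)$, so that $\psi(u\Lambda)\ge c_1u^2\kappa$ for $0<u\le1$. If $\ell>c_1\kappa/8$, the theorem follows from $\Delta^2\le2R$. Assume therefore that $\ell\le c_1\kappa/8$.

Split $V$ into blocks $V_i$ by task, so that $EV=\sum_{i,j}\sqrt{\gamma_i/N_i}\,Y_{ij}V_i$. By independence and (3), $\mathbb E\|EV\|_F^2\le R$. Changing $x_{ij}$ changes $\|EV\|_F$ by at most $2\|V_i\|_F/\sqrt{N_i}$, and the squares of these bounds sum to $4R$. McDiarmid's inequality gives

$$\|EV\|_F\le\sqrt R+\sqrt{2R\ell}$$

except with probability $e^{-\ell}$. Lemma 1 with $y=\Lambda\sqrt{\ell/(c_1\kappa)}$ gives

$$\|WU\|_F^2\le\Lambda^2R\ell/(c_1\kappa)$$

except with probability $2e^{-\ell}$. Finally, $\psi(\Lambda/2)\ge c_1\kappa/4\ge2\ell>1/2$. Lemma 1 and Markov's inequality give

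$$\operatorname{tr}(W-\Lambda/2)_+\le\tfrac32\Lambda Le^{\ell-c_1\kappa/4}\le\tfrac32\Lambda Le^{-c_1\kappa/8}$$

except with probability $e^{-\ell}$. The failure probabilities sum to $\delta$. Insert the three bounds in Lemma 2, and use $\kappa\le\Lambda$ and $\ell\le3\log(1/\delta)$. ∎

### A.4 Proof of Theorem 4

The construction hides a common frequency in the distribution of string lengths, with an unknown sign for each task.

**The tasks.** Put $r=R/3$, $T=2L/R\ge2$, $\rho=1-1/T$, and $g_0(t)=(1-\rho)\rho^t$ for integers $t\ge0$. For $\theta\in[\pi/4,3\pi/4]$, let

$$\chi_\theta(t)=\sin\big(t\theta+\arg(1-\rho e^{\mathrm i\theta})\big).$$

Summing a geometric series shows that $\chi_\theta$ has mean zero under $g_0$. So, for $0<\epsilon\le1/2$, the functions $g=g_{\theta,\pm}=g_0(1\pm\epsilon\chi_\theta)$ are distributions. Fix a letter $a$ and set $f(a^{rt+r-1})=g(t)$, with $f=0$ elsewhere. The mean of $|x|+1$ under $f$ is at most $\frac32rT=L$.

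For $0\le j,l<r$, the entry of $H_f$ at $(a^{rt+j},a^{rt'+l})$ equals $g(t+t')$ if $j+l=r-1$, and is zero otherwise. Up to fixed permutations and zero rows and columns, $H_f$ is therefore the direct sum of $r$ copies of $H_g=(g(t+t'))_{t,t'\ge0}$.

**Singular values and separation.** Let $v_\vartheta=\sqrt{1-\rho^2}\,(\rho^te^{\mathrm it\vartheta})_{t\ge0}$ and $X=[v_0,v_\theta,v_{-\theta}]$. For some complex $\zeta$ with $|\zeta|=\epsilon/2$,

$$H_g=(1+\rho)^{-1}X\operatorname{diag}(1,\zeta,\bar\zeta)X^\top.$$

By Cauchy's determinant formula, the Gram determinant of unit vectors $v_{\vartheta_1},\dots,v_{\vartheta_q}$ is $\prod_{j<l}\beta(\vartheta_j-\vartheta_l)$, where

$$\beta(\vartheta)=\frac{4\rho^2\sin^2(\vartheta/2)}{(1-\rho^2)^2+4\rho^2\sin^2(\vartheta/2)}\ge\frac15\min\{1,T^2\sin^2(\vartheta/2)\}.$$

Thus $X^*X$ has trace $3$ and determinant $\beta(\theta)^2\beta(2\theta)\ge c$. It follows that $H_g$ has rank $3$ and $s_3(H_g)\ge c_2\epsilon$ for an absolute constant $c_2>0$.

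Give task $i$ the amplitude $\epsilon_i=\alpha_i/c_2$ and either sign. The hypothesis $\alpha_i\le c$ ensures that $\epsilon_i\le1/2$. The column space depends only on $\theta$, so the tasks satisfy all the conditions of the theorem. Let $\Pi_\theta$ be the projection onto this space.

The squared distance from $v_{\theta'}$ to the range of $X$ is a ratio of Gram determinants, equal to $\beta(\theta')\beta(\theta'+\theta)\beta(\theta'-\theta)$. Summing over the $r$ copies gives

$$\|\Pi_\theta-\Pi_{\theta'}\|_F^2\ge cR\,d(\theta,\theta')^2,\qquad d(\theta,\theta')=\min\{1,T|\theta-\theta'|\}.\tag{10}$$

**Information.** Draw the $m$ signs independently and uniformly, and let $\mathbb P_\theta$ be the resulting law of the data. Since $\Pi_\theta$ does not depend on the signs, it suffices to prove the lower bound for these mixtures.

The phase of $\chi_\theta$ has derivative at most $1/\sin\theta\le2$ in absolute value. Hence $|\chi_\theta(t)-\chi_{\theta'}(t)|\le\min\{2,(t+2)|\theta-\theta'|\}$, and

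$$\eta:=\|\chi_\theta-\chi_{\theta'}\|_{L^2(g_0)}\le C\,d(\theta,\theta').$$

Consider one task with $N$ strings and amplitude $\epsilon$. Convexity of the Kullback–Leibler divergence, the inequality $\mathrm{KL}\le\chi^2$, and $g\ge g_0/2$ bound its contribution to $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})$ by $2N\epsilon^2\eta^2$.

A better bound holds when $N\epsilon^2\le1$. The density of the task's sample with respect to $g_0^{\otimes N}$ is

$$q_\theta=\frac12\sum_\pm\prod_{j=1}^N(1\pm\epsilon\chi_\theta(t_j))=\sum_{S\subseteq[N],\ |S|\text{ even}}\epsilon^{|S|}\prod_{j\in S}\chi_\theta(t_j).$$

For $N=1$ this is identically one, which proves the remark after the theorem. For $N\ge2$, the arithmetic–geometric mean inequality gives $q_\theta\ge(1-\epsilon^2)^{N/2}\ge1/2$.

In $q_\theta-q_{\theta'}$, terms with different $S$ are orthogonal, because both $\chi_\theta$ and $\chi_{\theta'}$ are centered. By telescoping, the term for $S$ has norm at most $\epsilon^{|S|}|S|\eta$. The task therefore contributes at most

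$$2\|q_\theta-q_{\theta'}\|_{L^2(g_0^{\otimes N})}^2\le2\eta^2\sum_{s\ge2}\frac{s^2(N\epsilon^2)^s}{s!}\le10N^2\epsilon^4\eta^2.$$

Summing over the independent tasks gives

$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le C_1K\,d(\theta,\theta')^2.\tag{11}$$

**Testing.** We use two standard inequalities [16, Ch. 2]. Every test between two laws errs, under one of them, with probability at least $\frac14e^{-\mathrm{KL}}$. Every test among $q$ laws with pairwise divergences at most $D$ errs, under one of them, with probability at least $1-(D+\log2)/\log q$. An estimator defines a test by choosing the nearest candidate projection. When this test errs, the estimation error is at least half the minimum separation.

First choose $\theta,\theta'$ with $d(\theta,\theta')^2=\min\{1,\log(1/(4\delta))/(C_1K)\}$. Since $\delta\le1/8$, we have $\log(1/(4\delta))\ge\frac13\log(1/\delta)$. By (10) and (11), under one of the two laws,

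$$\|\Pi-\tilde\Pi\|_F^2\ge cR\min\{1,\log(1/\delta)/K\}\tag{12}$$

with probability at least $\delta$.

Next take a grid of spacing $\pi/(4T)$ in $[\pi/4,3\pi/4]$. It has $q\ge\max\{5,L/R\}$ points, whose projections have squared separation at least $cR$. Put $c_3=1/(4C_1)$. If $K\le c_3\log(L/R)$, the testing error is at least $3/4-\log2/\log5>\delta$. The squared estimation error is then at least $cR$ with probability at least $\delta$, which proves the theorem in this case.

If instead $K>c_3\log(L/R)$, then $Le^{-(1+1/c_3)K}\le Re^{-K}\le R/K$. The theorem then follows from (12). ∎

### A.5 Proof of Corollary 5

*Part (i).* We have $\hat f=\Phi\hat U^\top\tilde f$ with $\|\Phi\|\le1$. By Proposition 2(i),

$$\|f-\hat f\|^2\le2\|\hat\Pi^\perp H_f\|_F^2+2\|\hat U^\top(\tilde f-f)\|^2.$$

Since $H_f=\Pi H_f$ and $\|H_f\|\le1$, equation (9) bounds the first term by $\Delta^2$. Integrating the tail bound of Theorem 3 gives $\mathbb E\Delta^2\le C(R/\kappa+Le^{-c\kappa})$. Conditionally on $\hat U$,

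$$\mathbb E\|\hat U^\top(\tilde f-f)\|^2\le\frac1{N_0}\sum_xf(x)\|\hat U_{x,:}\|^2\le\frac{R\max_xf(x)}{N_0}.$$

*Part (ii).* Put $k=(|\Sigma|-1)n+1$ and $F=G/N-HH^\top$. Let $M$ be given by Proposition 2(ii), so that $\|M\|_F\le\sqrt k$. Let $\hat\mu_1\ge\hat\mu_2\ge\cdots$ be the positive eigenvalues of $G/N$, padded with zeros. Since $M\hat U=0$,

$$\sum_i\min_\omega\|f_i-\Phi\omega\|^2\le\operatorname{tr}(MHH^\top)\le\sum_{j=n+1}^{n+k}\hat\mu_j+\sqrt k\,\|F\|_F\le\sum_{j=n+1}^{n+k}s_j(H)^2+2\sqrt k\,\|F\|_F.$$

The last step uses Cauchy–Schwarz and the Hoffman–Wielandt inequality $\sum_j(\hat\mu_j-s_j(H)^2)^2\le\|F\|_F^2$.

Equations (6)–(8) do not use the rank assumption. By (3), $\mathbb E\|EB^\top\|_F^2\le\|B\|_F^2\le mNL$. An admissible sequence of length two uses a single task, and $c_{i,2}=2N(N-1)$. Hence (7) gives $\mathbb E\|W\|_F^2\le L\tau_2\le128mL$. It follows from (6) that $\mathbb E\|F\|_F\le C\sqrt{mL/N}$. Dividing by $m$ and using $k\le|\Sigma|n$ completes the proof. ∎
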